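# Security and Efficiency with Byzantine Sensors: A Tangent-Line Proof of the Fundamental Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits binary hypothesis testing with $m$ sensors, $n$ of which may report arbitrary data. Ren, Yan and Mo determined which pairs of error exponents can be guaranteed without an attack (efficiency) and under the worst attack (security), and gave a family of detectors attaining all such pairs. We give a short, self-contained proof of both halves of their result, for the same detectors. The proof rests on one fact: the log-densities of a tilted distribution with respect to the two hypotheses are tangent lines of the two rate functions. Read as log-densities, these lines give the fundamental limits. Summed as tangents, they give achievability. Cramér's theorem, the optimality of likelihood ratio tests and constrained optimization are not needed. The argument also removes an exponential moment assumption and bounds the error probability at every finite time.

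**Index Terms**—Hypothesis testing, Byzantine attacks, Security, Efficiency, Error exponents, Exponential tilting

## I. Introduction

*Background and Motivations:* A fusion center that distrusts some of its sensors has to discount extreme reports, and this may cost it accuracy when every sensor is benign. Ren, Yan and Mo [1] computed the cost exactly. Their main result consists of limits that bind every detector [1, Theorem 3] and a detector, with complexity $O(m\log m)$ per step, that meets them [1, Theorem 4]. The answer involves only two functions of one real variable, whereas the proof passes through large deviations and optimization in $\mathbb R^m$. We show that one-dimensional arguments suffice.

*Our Work and its Contributions:*

1. We prove both theorems in full. Beyond basic calculus and integration, we use only the inequalities of Markov and Jensen and the weak law of large numbers. Table I compares the two proofs.
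2. The shorter proof gives slightly more. Assumption 4 of [1], that the moment generating functions are finite near the origin, is dropped, and the achievability bound holds at every time.
3. The same lemmas apply unchanged to any family of possible benign sets.

**Table I.** Ingredients of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Shape of the rate functions | Smoothness, strict convexity, inversion of a derivative | A tangent line from Jensen's inequality |
| Fundamental limits | Three arguments using Bayes-optimal tests and Cramér's theorem | One change of measure |
| Decision regions | A constrained optimization problem and nine set relations (Lemmas 2–4 there) | A sum of tangent lines |
| Error probability | Multidimensional Cramér theorem | Markov's inequality |

*Related Literature:* Detection with Byzantine sensors that act independently was studied in [2]. For colluding sensors, the optimal security alone was found in [3], and a variant with stopping times was treated in [4]. The closest work is [1], which contains the only earlier proof of the trade-off known to us. From it we take the detector, the attack that imitates the wrong hypothesis, and the plan of showing that an error forces a sum of rate functions to be large.

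Recently, Mallick and Chebolu [5] found the worst-case exponent on general networks with finite alphabets. They compare two scenarios on the sources that are benign in both, as we do. They invoke Chernoff's theorem for the converse and combine pairwise tests for achievability (see [6] for such combinations in general). Their characterization concerns a single exponent, and gives neither the trade-off nor the guarantee for the detector of [1].

Our tools are classical. Lower bounds by tilting belong to the theory of Chernoff [7], Hoeffding [8], and Shannon, Gallager and Berlekamp [9]. Bounding an exponential moment of the rate function, as in Lemma 1, is a standard device [10, Sec. 5.1]. Pairwise conditions like the one in Section V appear for multiple hypotheses in Tuncel [11]. Our contribution is the reduction of the whole result of [1] to the single relation (4) below. No result of the cited works is used in the proofs.

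*Organization:* Section II recalls the model, and Section III introduces the tilted distributions. Section IV states the main results. Section V gives an extension, and Section VI concludes. The theorems are proved in the appendices.

*Notations:* We write $\mathcal M\triangleq\{1,\dots,m\}$. Logarithms are natural. The *exponent* of a sequence $a(k)\in[0,1]$ is $\liminf_{k\to\infty}-\frac1k\log a(k)\in[0,\infty]$.

## II. Problem Formulation

The model is that of [1]. Given the state $\theta\in\{0,1\}$, the real measurements $y_i(k)$, for $i\in\mathcal M$ and $k\ge1$, are i.i.d. with law $\nu_\theta$. (In [1], $\nu_0$ and $\nu_1$ are called $\nu$ and $\mu$.) The two laws are mutually absolutely continuous, and $\lambda:\mathbb R\to\mathbb R$ is a fixed version of $\log(d\nu_1/d\nu_0)$.

**Assumption 1.** The divergences $D(1\|0)\triangleq\int\lambda\,d\nu_1$ and $D(0\|1)\triangleq-\int\lambda\,d\nu_0$ are positive and finite.

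### A. Attack Model

The attacker controls a fixed set $\mathcal I\subseteq\mathcal M$ of $n$ sensors. The fusion center knows $n$ but not $\mathcal I$. It receives reports $y_i'(k)$, which equal $y_i(k)$ for $i\notin\mathcal I$. A strategy $g$ chooses the other reports causally, and possibly at random, from $\theta$, $\mathcal I$ and the data of the compromised sensors. The strategy that changes nothing is denoted by $\mathbf 0$. Let

$$\bar\lambda_i(k)\triangleq\frac1k\sum_{s=1}^k\lambda(y_i'(s)),\qquad \bar\lambda_i^o(k)\triangleq\frac1k\sum_{s=1}^k\lambda(y_i(s)).$$

### B. Asymptotic Detection Performance

A detector is a sequence $f=(f_1,f_2,\dots)$, where $f_k\in[0,1]$ is a measurable function of the reports up to time $k$ and gives the probability of deciding $1$. Its error probability $e(\theta,\mathcal I,k)$ is the expectation of $f_k$ if $\theta=0$, and of $1-f_k$ if $\theta=1$. Let $\rho(f,g)$ be the exponent of

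$$\epsilon(k)\triangleq\max_{\theta\in\{0,1\},\ |\mathcal I|=n}e(\theta,\mathcal I,k).$$

### C. Problem of Interest

The *efficiency* and the *security* of $f$ are

$$\mathcal E(f)\triangleq\rho(f,\mathbf 0),\qquad \mathcal S(f)\triangleq\inf_g\rho(f,g).$$

The problem is to determine which values can be guaranteed together.

## III. Preliminary: Exponential Tilting

The rate functions of $\lambda$ are

$$I_\theta(x)\triangleq\sup_{v\in\mathbb R}\Big\{vx-\log\int e^{v\lambda}\,d\nu_\theta\Big\},\qquad\theta=0,1.$$

Let $\Lambda(w)\triangleq\log\int e^{w\lambda}d\nu_0$ and $\mathcal D\triangleq\{w:\Lambda(w)<\infty\}$. Then $\Lambda(0)=\Lambda(1)=0$. Also $[0,1]\subseteq\mathcal D$, since $e^{w\lambda}\le1+e^\lambda$ for $w\in[0,1]$. For $w\in\mathcal D$, define a probability measure and two affine functions by

$$d\omega_w\triangleq e^{w\lambda-\Lambda(w)}d\nu_0,\qquad \ell_{\theta,w}(x)\triangleq(w-\theta)x-\Lambda(w).\tag{1}$$

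Because $d\nu_\theta=e^{\theta\lambda}d\nu_0$, we have

$$\frac{d\omega_w}{d\nu_\theta}=e^{\ell_{\theta,w}(\lambda)},\tag{2}$$

and the substitution $v=w-\theta$ gives

$$I_\theta(x)=\sup_{w\in\mathcal D}\ell_{\theta,w}(x).\tag{3}$$

In particular, $I_\theta\ge\ell_{\theta,\theta}=0$ and $I_1(x)=I_0(x)-x$.

The next lemma is the only tail bound we need.

**Lemma 1.** *Let $W_\theta(k)\triangleq\sum_{i\in\mathcal M}I_\theta(\bar\lambda_i^o(k))$. In state $\theta$, for all $k\ge1$ and $z\in\mathbb R$,*

$$\mathbb P\big(W_\theta(k)\ge z\big)\le(2k)^m e^{-(k-1)z}.$$

*Proof.* Let $X=\bar\lambda_i^o(k)$ and $u\ge0$. By (2) and independence, $\mathbb E\,e^{k\ell_{\theta,w}(X)}=1$. By Markov's inequality, $X$ lies in $\{x:k\ell_{\theta,w}(x)>u\}$ with probability at most $e^{-u}$. This set is empty if $w=\theta$, and is an open half-line otherwise. A union of open half-lines pointing the same way is the union of an increasing sequence of them, so it also has probability at most $e^{-u}$. There are two directions, so (3) gives

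$$\mathbb P\big(kI_\theta(X)>u\big)\le2e^{-u}.$$

With $\gamma=1-1/k$, it follows that

$$\mathbb E\,e^{\gamma kI_\theta(X)}\le1+\int_0^\infty\gamma e^{\gamma u}\cdot2e^{-u}\,du=2k-1.$$

The sensors are independent, so $\mathbb E\,e^{(k-1)W_\theta(k)}\le(2k)^m$. Markov's inequality completes the proof. ∎

## IV. Main Results

### A. Technical Preliminaries

Let $J\triangleq[-D(0\|1),D(1\|0)]$. The following theorem says that at each point of $J$, one value of $w$ attains the supremum in (3) for both states. It is proved in Appendix A.

**Theorem 1.**

1. *For every $t\in J$ there is $w\in[0,1]$ such that $\lambda$ has mean $t$ under $\omega_w$ and, for $\theta=0,1$ and all $x\in\mathbb R$,*
$$I_\theta(x)\ \ge\ \ell_{\theta,w}(x)=I_\theta(t)+(w-\theta)(x-t).\tag{4}$$
2. *On $J$, both rate functions are continuous, $I_0$ increases strictly from $0$ to $D(1\|0)$, and $I_1$ decreases strictly from $D(0\|1)$ to $0$.*

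Set $C\triangleq I_0(0)=I_1(0)$ and $D_{\min}\triangleq\min\{D(0\|1),D(1\|0)\}$. Since $0$ is interior to $J$, we have $0<C<D_{\min}$. Let $I_\theta^{-1}$ be the inverse of $I_\theta$ on $J$. For $0<z<(m-n)D_{\min}$, define

$$h(z)\triangleq(m-n)\min_{\theta\in\{0,1\}}I_{1-\theta}\Big(I_\theta^{-1}\Big(\frac z{m-n}\Big)\Big).\tag{5}$$

This is the function $h$ of [1]; see the end of Appendix A.

### B. Fundamental Limits

The next theorem is proved in Appendix B.

**Theorem 2.** *Every detector $f$ satisfies:*

1. $\mathcal E(f)\le mC$;
2. $\mathcal S(f)\le(m-2n)^+C$, *where* $x^+=\max\{x,0\}$;
3. $\mathcal S(f)\le\mathcal E(f)$;
4. $\mathcal S(f)\le h(\mathcal E(f))$ *if* $0<\mathcal E(f)<(m-n)D_{\min}$, *and* $\mathcal S(f)=0$ *if* $\mathcal E(f)\ge(m-n)D_{\min}$;
5. $\mathcal E(f)\le h(\mathcal S(f))$ *if* $\mathcal S(f)>0$.

**Remark 1.** Statements 1)–4) are [1, Theorem 3]. Together with 5), they contain Corollaries 1 and 2 of [1]. There, 5) is deduced from the fact that $h$ is an involution. Here one argument gives both 4) and 5).

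### C. Achievability

We recall the detector of [1].

> **Algorithm 1.** The detector $f^*_{z_s}$ at time $k$.
>
> 1. For $j=0,1$, compute $\displaystyle\delta(j,k)\triangleq\min_{\mathcal O\subseteq\mathcal M,\ |\mathcal O|=m-n}\ \sum_{i\in\mathcal O}I_j(\bar\lambda_i(k))$.
> 2. If $\delta(0,k)<z_s$, decide $0$ and stop.
> 3. If $\delta(1,k)<z_s$, decide $1$ and stop.
> 4. Decide $0$ if $\sum_{i\in\mathcal M}\bar\lambda_i(k)<0$, and $1$ otherwise.

**Definition 1.** A pair $(z_e,z_s)$ is *admissible* if $z_e\le mC$, $0\le z_s\le(m-2n)^+C$, and $z_e\le h(z_s)$ whenever $z_s>0$.

**Theorem 3.** *Let $(z_e,z_s)$ be admissible. For every $k\ge1$, the detector $f^*_{z_s}$ satisfies*

$$\epsilon(k)\le\begin{cases}(2k)^me^{-(k-1)z_e}&\text{without an attack,}\\[2pt] (2k)^me^{-(k-1)z_s}&\text{under every attack.}\end{cases}$$

*In particular, $\mathcal E(f^*_{z_s})\ge z_e$ and $\mathcal S(f^*_{z_s})\ge z_s$.*

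The last assertion is [1, Theorem 4]. The proof is in Appendix C. By Theorem 2, the pair $(\mathcal E(f),\mathcal S(f))$ is admissible for every $f$, so the two theorems characterize the trade-off exactly.

### D. Special Case: No Trade-off

Relation (4) also gives [1, Theorem 5].

**Corollary 1.** *If $m>2n$ and $I_0'(0)=-I_1'(0)$, then $(mC,(m-2n)C)$ is admissible.*

*Proof.* By (4) with $t=0$, the two derivatives are $w$ and $w-1$, so $w=1/2$. Adding the two inequalities in (4) gives $I_0+I_1\ge2C$. Hence $h(z)\ge2(m-n)C-z$, and $h((m-2n)C)\ge mC$. ∎

## V. Extension

Let $\mathscr H$ be a family of subsets of $\mathcal M$, the possible sets of benign sensors, and let $z:\mathscr H\to(0,\infty)$. A detector *attains* $z$ if, for each $\mathcal H\in\mathscr H$, each state and each attack that leaves $\mathcal H$ untouched, its error probability has exponent at least $z(\mathcal H)$.

**Theorem 4.** *Some detector attains $z$ if and only if, for all $\mathcal H_0,\mathcal H_1\in\mathscr H$ (possibly equal), there is $t\in J$ with*

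$$z(\mathcal H_\theta)\le|\mathcal H_0\cap\mathcal H_1|\,I_\theta(t),\qquad\theta=0,1.$$

The proof is in Appendix D. The two settings of [1, Sec. V], secure sensors and an unknown number of compromised sensors, are particular choices of $\mathscr H$. For a general family our detector searches through $\mathscr H$, and we make no claim of low complexity.

## VI. Conclusion

We proved the security–efficiency trade-off of [1] from the single relation (4). On $p$ sensors that are benign under two competing explanations of the data, this relation has two consequences. For any detector, at least one of the two error exponents is at most its threshold $pI_\theta(t)$. For any data, at least one of the two sums of rate functions is at least that same threshold. The first consequence gives the limits and the second gives achievability. The three constraints in Definition 1 are the cases $p=m$, $p=(m-2n)^+$ and $p=m-n$.

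## Appendix A: The Proof of Theorem 1

1) For $w\in[0,1]$, we have $|\lambda|e^{w\lambda}\le|\lambda|(1+e^\lambda)$, which is $\nu_0$-integrable by Assumption 1. By dominated convergence, the mean

$$\int\lambda\,d\omega_w=\frac{\int\lambda e^{w\lambda}d\nu_0}{\int e^{w\lambda}d\nu_0}$$

is continuous on $[0,1]$. It equals $-D(0\|1)$ at $w=0$ and $D(1\|0)$ at $w=1$. Hence every $t\in J$ is the mean for some $w=w_t$. We take $w_t=0$ and $w_t=1$ at the left and right endpoints of $J$. At interior points, necessarily $0<w_t<1$.

For every $v\in\mathcal D$, Jensen's inequality gives

$$\Lambda(v)-\Lambda(w)=\log\int e^{(v-w)\lambda}d\omega_w\ge(v-w)t,$$

that is, $\ell_{\theta,v}(t)\le\ell_{\theta,w}(t)$. By (3), $I_\theta(t)=\ell_{\theta,w}(t)$ and $I_\theta\ge\ell_{\theta,w}$. This is (4).

2) Let $t<t'$ be in $J$. Applying (4) at $t$ and at $t'$ gives

$$0\le w_t\le\frac{I_0(t')-I_0(t)}{t'-t}\le w_{t'}\le1.$$

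Take $s\in(t,t')$. The difference quotient is at most $w_s<1$ on $[t,s]$ and at least $w_s>0$ on $[s,t']$, so on $[t,t']$ it lies strictly between $0$ and $1$. Thus, on $J$, $I_0$ is continuous and strictly increasing, and $I_1(x)=I_0(x)-x$ is continuous and strictly decreasing. At the endpoint where $w_t=\theta$, we have $I_\theta(t)=\ell_{\theta,\theta}(t)=0$. The other two endpoint values follow from $I_1(x)=I_0(x)-x$. ∎

In [1], $I_0^{-1}(z)$ is the largest real solution of $I_0(x)=z$, and $I_1^{-1}(z)$ is the smallest real solution of $I_1(x)=z$. For $0<z<D_{\min}$ these agree with our inverses. Indeed, the solution $t\in J$ is interior, so $0<w_t<1$, and (4) excludes any solution to the right of $t$ for $I_0$, or to the left of $t$ for $I_1$.

## Appendix B: The Proof of Theorem 2

Fix a detector $f$ and sets $\mathcal H_0,\mathcal H_1\subseteq\mathcal M$, and let $p=|\mathcal H_0\cap\mathcal H_1|$. For $\theta=0,1$, let $P_\theta$ be the law under which all reports are independent and those of sensor $i$ have distribution

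$$\nu_\theta\ \text{ if }i\in\mathcal H_0\cap\mathcal H_1,\qquad \nu_0\ \text{ if }i\in\mathcal H_0\setminus\mathcal H_1,\qquad \nu_1\ \text{ if }i\notin\mathcal H_0.$$

Let $r_0$ and $r_1$ be the exponents of $e_0(k)\triangleq\mathbb E_{P_0}f_k$ and $e_1(k)\triangleq\mathbb E_{P_1}(1-f_k)$.

Under $P_\theta$, every sensor in $\mathcal H_\theta$ has distribution $\nu_\theta$. So in state $\theta$ an attacker can produce $P_\theta$ without touching $\mathcal H_\theta$, by reporting fresh samples on the other sensors. Therefore

$$r_\theta\ge\mathcal E(f)\ \text{ if }\mathcal H_\theta=\mathcal M,\qquad r_\theta\ge\mathcal S(f)\ \text{ if }|\mathcal H_\theta|=m-n.\tag{6}$$

**Lemma 2.** *For every $t\in J$, we have $r_0\le pI_0(t)$ or $r_1\le pI_1(t)$.*

*Proof.* Suppose not, and choose $c_\theta$ with $pI_\theta(t)<c_\theta<r_\theta$ for $\theta=0,1$. Take $w$ from Theorem 1. The laws $P_0$ and $P_1$ agree outside $\mathcal H_0\cap\mathcal H_1$. Let $Q$ be obtained from either of them by giving the sensors in $\mathcal H_0\cap\mathcal H_1$ the distribution $\omega_w$. By (2), for the reports up to time $k$,

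$$\frac{dQ}{dP_\theta}=e^{kL_\theta(k)},\qquad L_\theta(k)\triangleq\sum_{i\in\mathcal H_0\cap\mathcal H_1}\ell_{\theta,w}(\bar\lambda_i(k)).$$

By the weak law of large numbers and (4), $L_\theta(k)\to pI_\theta(t)$ in $Q$-probability. So the event $G_k=\{L_0(k)\le c_0,\ L_1(k)\le c_1\}$ has $Q(G_k)\to1$. However, since $c_\theta<r_\theta$,

$$Q(G_k)=\int_{G_k}f_k\,dQ+\int_{G_k}(1-f_k)\,dQ\le e^{kc_0}e_0(k)+e^{kc_1}e_1(k)\to0.$$

This is a contradiction. ∎

*Proof of Theorem 2.* For 1) and 2), use (6) and Lemma 2 with $t=0$. For 1), take $\mathcal H_0=\mathcal H_1=\mathcal M$. For 2), take the first $m-n$ and the last $m-n$ sensors, so that $p=(m-2n)^+$. Statement 3) holds because $\mathbf 0$ is one of the strategies $g$.

If $n=m$, then 4) and 5) follow from 2). Otherwise let $p=m-n>0$, and let $(a,b)$ be either $(\mathcal E(f),\mathcal S(f))$ or $(\mathcal S(f),\mathcal E(f))$. Take one of $\mathcal H_0,\mathcal H_1$ to be $\mathcal M$ and the other to have $p$ elements. Both orders are allowed, so (6) and Lemma 2 give, for $\theta=0,1$ and $t\in J$,

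$$pI_\theta(t)<a\ \Longrightarrow\ b\le pI_{1-\theta}(t).\tag{7}$$

Suppose $a>0$, and define $t_\theta\in J$ by $I_\theta(t_\theta)=\min\{a/p,\ \max_J I_\theta\}$. This value is positive, so $t_\theta$ is a limit of points of $J$ where $I_\theta$ is strictly smaller. By (7) and continuity, $b\le pI_{1-\theta}(t_\theta)$.

If $a<pD_{\min}$, then $t_\theta=I_\theta^{-1}(a/p)$ for both $\theta$, and so $b\le h(a)$. If $a\ge pD_{\min}$, then for some $\theta$ the point $t_\theta$ is the endpoint where $I_{1-\theta}$ vanishes, and so $b=0$. This proves 4). It also proves 5), because $\mathcal S(f)\le pC<pD_{\min}$ by 2). ∎

## Appendix C: The Proof of Theorem 3

**Lemma 3.** *Let $x\in\mathbb R^m$, $t\in J$, and $\mathcal O\subseteq\mathcal M$ with $|\mathcal O|=p$. Suppose that $\sum_{i\in\mathcal O}I_\theta(x_i)<pI_\theta(t)$. Then $\sum_{i\in\mathcal O}(x_i-t)$ is negative if $\theta=0$ and positive if $\theta=1$, and*

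$$\sum_{i\in\mathcal O}I_{1-\theta}(x_i)\ge pI_{1-\theta}(t).$$

*Proof.* Let $\sigma=\sum_{i\in\mathcal O}(x_i-t)$. Summing (4) gives

$$\sum_{i\in\mathcal O}I_0(x_i)\ge pI_0(t)+w\sigma,\qquad \sum_{i\in\mathcal O}I_1(x_i)\ge pI_1(t)-(1-w)\sigma.$$

Since $w\in[0,1]$, the inequality for $\theta$ forces the stated sign of $\sigma$. The other inequality then gives the stated bound. ∎

*Proof of Theorem 3.* Let $\theta$ be the true state, and write $x_i=\bar\lambda_i(k)$ and $W=W_\theta(k)$. Since $I_\theta\ge0$, the sum of $I_\theta(x_i)$ over any set of untouched sensors is at most $W$. By Lemma 1, it suffices to prove the following two deterministic statements.

**Part I.** *Under any attack, $W<z_s$ implies a correct decision.*

Here $z_s>0$, so $m>2n$. The $m-n$ benign sensors show that $\delta(\theta,k)\le W<z_s$. Any set of $m-n$ sensors contains a set of $m-2n$ benign ones, on which

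$$\sum I_\theta(x_i)\le W<z_s\le(m-2n)C.$$

Lemma 3 with $t=0$ gives $\sum I_{1-\theta}(x_i)\ge(m-2n)C\ge z_s$ on these sensors. Since $I_{1-\theta}\ge0$, it follows that $\delta(1-\theta,k)\ge z_s$. So Algorithm 1 decides $\theta$ in step 2 or 3.

**Part II.** *Without an attack, $W<z_e$ implies a correct decision.*

Since $W<mC$, Lemma 3 with $\mathcal O=\mathcal M$ and $t=0$ shows that step 4, if reached, decides $\theta$. It remains to show that $\delta(1-\theta,k)\ge z_s$, which is trivial if $z_s=0$. Otherwise let $p=m-n$ and $t=I_{1-\theta}^{-1}(z_s/p)$. By (5), every set $\mathcal O$ of $p$ sensors satisfies

$$\sum_{i\in\mathcal O}I_\theta(x_i)\le W<z_e\le h(z_s)\le pI_\theta(t).$$

Lemma 3 gives $\sum_{i\in\mathcal O}I_{1-\theta}(x_i)\ge pI_{1-\theta}(t)=z_s$, as required. ∎

## Appendix D: The Proof of Theorem 4

Suppose that $f$ attains $z$. Fix $\mathcal H_0,\mathcal H_1\in\mathscr H$, and use the notation of Appendix B. Then $r_\theta\ge z(\mathcal H_\theta)$, so by Lemma 2 the two closed sets $\{t\in J:z(\mathcal H_\theta)\le pI_\theta(t)\}$ cover $J$. Neither is all of $J$, because $z>0$ and each $I_\theta$ vanishes at an endpoint. Hence both are nonempty. Since $J$ is connected, they intersect.

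Conversely, assume the condition. Decide $0$ if and only if $\sum_{i\in\mathcal H}I_0(\bar\lambda_i(k))<z(\mathcal H)$ for some $\mathcal H\in\mathscr H$. In state $0$ with benign set $\mathcal H_0$, an error implies $W_0(k)\ge z(\mathcal H_0)$. In state $1$ with benign set $\mathcal H_1$, an error means that some $\mathcal H_0\in\mathscr H$ passes the test. Lemma 3 on $\mathcal H_0\cap\mathcal H_1$, with the $t$ supplied by the condition, then gives $W_1(k)\ge z(\mathcal H_1)$. In both cases Lemma 1 yields the required exponent. ∎
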